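# HOW WRONG CAN THE WHITE NOISE HYPOTHESIS BE AT HIGH RESOLUTION?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let the $N$ frame coefficients of an absolutely continuous random signal in $\mathbb R^d$ be rounded to a lattice whose cell size tends to zero. Borodachov and Wang showed that rational relations between the frame and the lattice keep the error from becoming uniform on the Voronoi cell. We ask how much they can change its size. We prove that the limiting normalized noise power is always less than twice the value $\sigma^2$ predicted by the White Noise Hypothesis, and that the factor 2 is best possible for every $d$. If the Voronoi cell is isotropic, $r$ independent relations change the noise power by at most $r\sigma^2/N$. For Parseval frames the limiting normalized mean square reconstruction error is at most $M_d\sigma^2$, where the best constant satisfies $M_1=1$, $10/9\le M_2\le 6/5$ and $M_d=2-d^{-1+o(1)}$. Finally, the lattices for which the hypothesis never underestimates the limiting noise power are exactly those with an orthogonal basis.

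*Key words and phrases.* White Noise Hypothesis, lattice quantizer, finite frame, second moment, subtorus, dither, root lattice.

## 1. INTRODUCTION AND MAIN RESULTS

A signal can be stored digitally only after its coefficients have been rounded. Since the work of Bennett [2] it has been customary to budget for the rounding error by treating it as uniformly distributed noise. For redundant representations this model can fail even in the limit of fine quantization. Our aim is to find out what the failure can cost.

Let $G$ be a $d\times N$ matrix of rank $d$, so that its columns form a frame in $\mathbb R^d$. Let $\mathbf X$ be an absolutely continuous random vector in $\mathbb R^d$. Its coefficient vector $G^T\mathbf X$ lies in the subspace $U:=G^T\mathbb R^d$ of $\mathbb R^N$. For a full rank lattice $L\subset\mathbb R^N$, let $q(y)$ be the point of $L$ nearest to $y$, with ties broken lexicographically, and put $\tau(y)=y-q(y)$. Rounding $G^T\mathbf X$ to $\Delta L$ produces the error $\Delta\mathbf Z_\Delta$, where
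$$\mathbf Z_\Delta:=\tau(G^T\mathbf X/\Delta).$$
Write $P_U$ for the orthogonal projection onto $U$. We study the two quantities
$$\mathcal D(L,G):=\lim_{\Delta\to0}\mathbf E|\mathbf Z_\Delta|^2,\qquad \mathcal M(L,G):=\lim_{\Delta\to0}\mathbf E|P_U\mathbf Z_\Delta|^2 .$$
Both limits exist and do not depend on $\mathbf X$ (Lemma 2.1). The first is the *noise power*. The second measures the reconstruction error: if the frame is Parseval, that is, $GG^T=I$, and $\hat{\mathbf X}=\Delta Gq(G^T\mathbf X/\Delta)$, then
$$\mathbf E|\mathbf X-\hat{\mathbf X}|^2=(\mathcal M(L,G)+o(1))\,\Delta^2 .$$

Let $\mathbf W$ be uniformly distributed on the Voronoi cell $V$ of $L$ at the origin, and let $\sigma^2(L):=\mathbf E|\mathbf W|^2$. The White Noise Hypothesis (WNH) replaces $\mathbf Z_\Delta$ by $\mathbf W$. It thus predicts
$$\mathcal D=\sigma^2(L),\qquad \mathcal M=\mathbf E|P_U\mathbf W|^2\le\sigma^2(L). \tag{1.1}$$
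We call $L$ *white* if the covariance matrix of $\mathbf W$ is a multiple of the identity. Optimal lattice quantizers are white by a theorem of Zamir and Feder [15], and so are locally optimal ones [1].

Borodachov and Wang [3] found the true limit law of $\mathbf Z_\Delta$. Call a vector $k$ of the dual lattice $L^*$ a *relation* if $Gk=0$. Let $S$ be the orthogonal complement of the set of relations, and let $m=\dim S$. Thus there are $N-m$ independent relations. Equivalently, $S$ is the smallest *lattice subspace* (subspace spanned by vectors of $L$) that contains $U$. By [3, Theorems 1.1 and 1.2], $\mathbf Z_\Delta$ modulo $L$ becomes uniformly distributed on the subtorus $\mathbb T_S:=S/(S\cap L)$ of $\mathbb R^N/L$. So (1.1) is correct when $m=N$. When $m<N$ the limit law is singular, and this leads to our question: *how far from (1.1) can the truth be?*

For pulse-code modulation (PCM), where $L=\mathbb Z^N$, the predictions (1.1) survive as long as the frame vectors are pairwise independent over $\mathbb Q$; see Jimenez, Wang and Wang [6], and also [13]. The failure of the WNH for PCM at a fixed step size is studied in [14], [16]. These results use the fact that PCM treats each coordinate separately. For general lattices the best earlier bound we know comes from the covering radius. Magazinov [9], proving a conjecture of Haviv, Lyubashevsky and Regev, showed that $\operatorname{dist}(x,L)^2\le3\sigma^2(L)$ for all $x$. Hence $\mathcal M\le\mathcal D\le3\sigma^2(L)$. His constant is optimal pointwise, but averages over subtori obey a better bound.

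**Theorem 1.1.** *For all $L$ and $G$,*
$$|\mathcal D(L,G)-\sigma^2(L)|\le \mathbf E|P_{S^\perp}\mathbf W|^2. \tag{1.2}$$
*In particular $\mathcal D(L,G)<2\sigma^2(L)$. If $L$ is white, then*
$$\frac mN\le\frac{\mathcal D(L,G)}{\sigma^2(L)}\le2-\frac mN. \tag{1.3}$$
*Given any $G$ and any $m$ with $d\le m\le N$, there is a white lattice with this value of $m$ for which the ratio in (1.3) equals $m/N$, and one for which it exceeds $2-(m+3)/N$.*

Thus relations never cost more than a factor 2, or about 3 dB. Taking $m=d$ and $N\to\infty$ shows that no smaller factor works for any $d$. For a white lattice, each independent relation changes the noise power by at most the share of one channel. The basic example is the root lattice $A_N$, with $d=m=1$ and ratio $2(N+1)/(N+3)$. For the hexagonal lattice this is already $6/5$.

The next theorem limits how much of the doubled noise can reach the reconstruction.

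**Theorem 1.2.** *For all $L$ and $G$,*
$$\mathcal D(L,G)+\frac{2}{d+1}\,\mathcal M(L,G)\le2\sigma^2(L). \tag{1.4}$$
*Equality holds for $d=1$, $L=\mathbb Z^N$ and $G=[1,\dots,1]$. For no $d$ can the coefficient $2/(d+1)$ be replaced by a number greater than $2/d$.*

Let $M_d$ be the supremum of $\mathcal M(L,G)/\sigma^2(L)$ over all $N$, all $L\subset \mathbb R^N$ and all $d\times N$ frames $G$. For PCM this ratio never exceeds 1, so a Parseval frame is asymptotically never worse than the total noise budget $\sigma^2(L)$. For other lattices this can fail already when $d=2$.

**Theorem 1.3.** *We have $M_d\le 2-\frac4{d+3}$ for every $d$. Moreover $M_1=1$, $\ \frac{10}9\le M_2\le\frac65$, and for all sufficiently large $d$,*
$$M_d\ge 2-\frac{4\log\log d+8}{d}.$$

Finally we determine the lattices for which the WNH is always safe.

**Theorem 1.4.** *Let $L\subset\mathbb R^N$ and $1\le d<N$. Then $\mathcal D(L,G)\le\sigma^2(L)$ for every $d\times N$ frame $G$ if and only if $L$ has an orthogonal basis. If $L$ has no orthogonal basis, there are infinitely many lattice hyperplanes $S$ for which $\mathcal D>\sigma^2(L)$, and infinitely many for which $\mathcal D<\sigma^2(L)$. Each of them arises from a Parseval frame in $\mathbb R^d$.*

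So a single relation can make the WNH too optimistic for $D_4$, $E_8$ or the Leech lattice.

**Remark 1.** If the characteristic function of $\mathbf X$ is nonnegative, as for a centered Gaussian, then $\mathbf E|\mathbf Z_\Delta|^2\le2\sigma^2(L)$ holds for every $\Delta>0$. This is proved after (2.6).

**Remark 2.** We do not know whether $2(N+1)/(N+3)$ is the largest value of $\mathcal D/\sigma^2$ in dimension $N$, nor the exact value of $M_d$ for $d\ge2$. The lattices giving $M_2\ge10/9$ are white. We make no such claim for those used for large $d$.

## 2. PROOF OF MAIN THEOREMS

The upper bounds come from comparing the nearest point rule with a randomized rule, the classical nonsubtractive dither [5], [7]. The examples are built from root lattices, and Theorem 1.4 is proved by reduction to the plane.

Throughout, $f(x):=\operatorname{dist}(x,L)^2$. The function
$$f(x)-|x|^2=\min_{\ell\in L}\big(|\ell|^2-2\langle x,\ell\rangle\big)$$
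is concave, and locally it is a minimum of finitely many affine functions. Integrals over tori are taken with respect to the probability Haar measure. For a lattice subspace $S$ we put $D(S):=\int_{\mathbb T_S}f$.

**Lemma 2.1.** *Let $S$ be the smallest lattice subspace containing $U$, and let $\phi=f|_S$. Then*
$$\mathcal D(L,G)=D(S),\qquad \mathcal M(L,G)=\frac14\int_{\mathbb T_S}|P_U\nabla\phi|^2 .$$

**Proof.** The image of $G^T\mathbf X/\Delta$ in $\mathbb T_S$ converges in distribution to Haar measure [3]. Indeed, by the Riemann–Lebesgue lemma, $\mathbf E\exp(2\pi i\langle Gk,\mathbf X\rangle/\Delta)\to0$ for each $k\in L^*$ that is not a relation. This gives the first formula.

For $x\in S$ we have $\phi(x)=\min_\ell(|x-P_S\ell|^2+|P_{S^\perp}\ell|^2)$. Outside a locally finite union of affine hyperplanes of $S$, all minimizers $\ell$ have the same projection $P_S\ell$, and this projection is locally constant. There $P_S\tau=\frac12\nabla\phi$. So $|P_U\tau|^2$ is bounded and almost everywhere continuous on $\mathbb T_S$, and the second formula follows. ∎

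Every lattice subspace $S$ of dimension at least $d$ occurs in Lemma 2.1: choose $U\subset S$ containing a vector outside the countably many smaller lattice subspaces. Every $U$ comes from a Parseval frame. Also, by rotating $L$ we can move $U$ to the range of any prescribed $G^T$.

Let $\mathbf Y$ be uniformly distributed on a fundamental parallelepiped of $S\cap L$ in $S$, and independent of $\mathbf W$. For each $x$ the vector $\tau(x+\mathbf W)$ is uniform on $V$. Hence so is
$$\mathbf W':=\tau(\mathbf Y+\mathbf W).$$

**Lemma 2.2.** *For every orthogonal projection $Q$ we have $\mathbf E\langle\mathbf W',Q\mathbf W\rangle\ge0$.*

**Proof.** The function $b(x):=\mathbf E\,\tau(x+\mathbf Y)$ is invariant under translation by $S+L$. Therefore $b(\mathbf W')=b(\mathbf W)=\mathbf E(\mathbf W'\mid\mathbf W)$. Since $\mathbf W$ and $\mathbf W'$ have the same distribution,
$$\begin{aligned}\mathbf E\langle\mathbf W',Q\mathbf W\rangle&=\mathbf E\langle b(\mathbf W),Q\mathbf W\rangle=\mathbf E\langle b(\mathbf W'),Q\mathbf W'\rangle\\&=\mathbf E\langle b(\mathbf W),Q\mathbf W'\rangle=\mathbf E|Qb(\mathbf W)|^2\ge 0.\end{aligned}$$
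∎

We recall some facts about the root lattice $A_n=\{x\in\mathbb Z^{n+1}:\sum x_i=0\}$ from [4, Chapters 4 and 21]. Its Voronoi cell is cut out of its span by the inequalities $|x_i-x_j|\le1$. It is white, since the coordinate permutations act irreducibly on its span. The group $A_n^*/A_n$ is cyclic of order $n+1$, generated by $\omega=\frac1{n+1}(1,\dots,1,-n)$, and
$$\sigma^2(A_n)=\frac{n(n+3)}{12(n+1)},\qquad \operatorname{dist}(j\omega,A_n)^2=\frac{j(n+1-j)}{n+1}\quad(0\le j\le n+1). \tag{2.1}$$
The average of the last expression over $0\le j\le n$ is $\frac{n(n+2)}{6(n+1)}$.

**Lemma 2.3.** *For $L=A_n$ we have $D(\mathbb R\omega)=n/6$.*

**Proof.** For $0\le j\le n$ let $\ell_j=(1,\dots,1,0,\dots,0,-j)$, with $j$ ones. Comparison with (2.1) shows that $\ell_j$ is a nearest lattice point to both $j\omega$ and $(j+1)\omega$. By convexity of the Voronoi cell, it is nearest on the whole segment between them. Thus for $0\le t\le1$,
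$$f((j+t)\omega)=(1-t)f(j\omega)+tf((j+1)\omega)-t(1-t)|\omega|^2 .$$
Averaging over $t$ and $j$ gives $\frac{n(n+2)}{6(n+1)}-\frac n{6(n+1)}=\frac n6$. ∎

**Proof of Theorem 1.1.** Let $Q=P_{S^\perp}$. Modulo $L$, the vector $\mathbf W'-Q\mathbf W$ equals $\mathbf Y+P_S\mathbf W$, which is uniform on $\mathbb T_S$. Since $f(x)\le|x|^2$, Lemma 2.2 gives
$$\mathcal D\le\mathbf E|\mathbf W'-Q\mathbf W|^2\le\sigma^2(L)+\mathbf E|Q\mathbf W|^2 .$$

The other direction is a variant of the usual estimate for laminated lattices (compare [1]). Modulo $L$, the vector $\tau(\mathbf Y)+Q\mathbf W$ equals $(\mathbf Y-P_S\mathbf W)+\mathbf W$. The class of $\mathbf Y-P_S\mathbf W$ is independent of $\mathbf W$, so the sum is uniform on $\mathbb R^N/L$. As $\mathbf E\mathbf W=0$, we get
$$\sigma^2(L)\le\mathbf E|\tau(\mathbf Y)+Q\mathbf W|^2=\mathcal D+\mathbf E|Q\mathbf W|^2 .$$
This proves (1.2). Its right side is less than $\sigma^2(L)$, and equals $\frac{N-m}N\sigma^2(L)$ when $L$ is white.

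The ratio $m/N$ is attained by $\mathbb Z^N$ with $S$ a coordinate subspace. For the other extreme put $n=N-m+1$ and $s^2=\frac{n+3}{12(n+1)}$, and take
$$L=A_n\oplus\sqrt{12}\,s\,\mathbb Z^{m-1},\qquad S=\mathbb R\omega\oplus\mathbb R^{m-1}.$$
This lattice is white, with $\sigma^2(L)=Ns^2$. By Lemma 2.3,
$$\frac{\mathcal D}{s^2}=\frac{2n(n+1)}{n+3}+m-1>2n-4+m-1=2N-m-3.$$
By the remarks after Lemma 2.1, both examples can be realized with the given $G$. ∎

Theorem 1.2 rests on the following inequality.

**Lemma 2.4.** *Let $\phi$ and $\psi$ be continuous functions on $\mathbb T_S$, regarded as periodic functions on $S$. Suppose that $\phi(x)-|x|^2$ is concave and that*
$$\psi(x)\ge\phi(y)-|x-y|^2\qquad(x,y\in S). \tag{2.2}$$
*Let $U\subset S$ be a subspace of dimension $d$, and let $a=\frac12P_U\nabla\phi$. Then*
$$\int\psi\ge\int\phi+\frac2{d+1}\int|a|^2 .$$

**Proof.** Convolving $\phi$ and $\psi$ with the same smooth probability density preserves the hypotheses. Since $\phi$ is Lipschitz, the mollified gradients converge in $L^2$. So we may assume that both functions are smooth.

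Let $A$ be one half of the Hessian of $\phi$ along $U$. It is a symmetric $d\times d$ matrix with $A\le I$. For $0\le t\le1$ put
$$B_t=I-tA,\qquad J_t=\det B_t,$$
and let $C_t$ be the cofactor matrix of $B_t$. Then $B_tC_t=J_tI$. Since $B_t\ge(1-t)I$, we have $J_t\ge0$ and $C_t\ge(1-t)^{d-1}I$.

The matrix $B_t$ is the Jacobian matrix of $x\mapsto x-ta(x)$ on each translate of $U$. Hence the rows of $C_t$ are divergence free along $U$ (Piola's identity), and
$$\partial_tJ_t=-\operatorname{tr}(C_tA)=-\operatorname{div}_U(C_ta).$$
Put $K(t)=\int\phi J_t$ and $e(t)=\int|a|^2J_t$. Integration by parts gives
$$K'(t)=2\int\langle a,C_ta\rangle,\qquad e'(t)=2\int\langle Aa,C_ta\rangle .$$
Therefore $K'-te'=2\int\langle B_ta,C_ta\rangle=2e$, which says that $tK'=(t^2e)'$. It follows that
$$K(1)-e(1)=K(0)+\int_0^1(1-t)K'(t)\,dt\ge\int\phi+2\int_0^1(1-t)^d\,dt\int|a|^2. \tag{2.3}$$

The map $T(x)=x-a(x)$ of $\mathbb T_S$ is homotopic to the identity, so it has degree one. Since $a$ takes values in $U$, its Jacobian matrix is block triangular, with determinant $J_1\ge0$. By the degree formula and (2.2),
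$$\int\psi=\int(\psi\circ T)J_1\ge\int(\phi-|a|^2)J_1=K(1)-e(1).$$
Together with (2.3), this proves the lemma. ∎

The remaining examples are obtained by gluing copies of $A_{p-1}$ to a given lattice along a code whose nonzero words all have the same weight. See [4, Chapter 4] for gluing in general.

**Lemma 2.5.** *Let $\Gamma\subset\mathbb R^d$ be a full rank lattice and let $R>0$. Let $\rho$ be the distance to $\Gamma$ from a uniform point of $\mathbb R^d/\Gamma$. For every prime $p$ there are a lattice $L_p$ and a Parseval frame $G_p$ in $\mathbb R^d$ such that*
$$\mathcal D(L_p,G_p)\ge\mathbf E\min(\rho^2,R^2),\qquad \mathcal M(L_p,G_p)\ge\mathbf E\big(\rho^2\mathbf 1_{\{\rho<R\}}\big), \tag{2.4}$$
*and*
$$\limsup_{p\to\infty}\,2\sigma^2(L_p)\le R^2. \tag{2.5}$$

**Proof.** Let $\chi$ run over the $p^d$ homomorphisms from $p^{-1}\Gamma/\Gamma$ to $A_{p-1}^*/A_{p-1}\cong\mathbb Z/p\mathbb Z$. Define $c>0$ by $c^2p^d\,\frac{p^2-1}{6p}=R^2$, and put
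$$L_p=\big\{(u,(cz_\chi)_\chi):\ u\in p^{-1}\Gamma,\ z_\chi\in\chi(u)\text{ for all }\chi\big\}.$$
Here $\chi(u)$ is viewed as a coset of $A_{p-1}$. This is a lattice of dimension $d+p^d(p-1)$. Take $U=\mathbb R^d\times\{0\}$. It contains $\Gamma\times\{0\}\subset L_p$, so $S=U$.

If $u\notin\Gamma$, then $\chi(u)$ takes each of its $p$ values equally often as $\chi$ varies. By (2.1), the least possible value of $\sum_\chi|cz_\chi|^2$ is then exactly $R^2$. Hence for $x\in U$,
$$f(x)=\min\big\{\operatorname{dist}(x,\Gamma)^2,\ R^2+\operatorname{dist}(x,p^{-1}\Gamma\setminus\Gamma)^2\big\}.$$
In particular $f=\operatorname{dist}(\cdot,\Gamma)^2$ on the open set where $\operatorname{dist}(\cdot,\Gamma)<R$, and $f\ge R^2$ elsewhere. Now (2.4) follows from Lemma 2.1.

The projection of $L_p$ to $U$ has image $p^{-1}\Gamma$ and kernel $(cA_{p-1})^{p^d}$. So the product of the Voronoi cells of these two lattices is a fundamental domain for $L_p$. Its second moment is at least $\sigma^2(L_p)$, which gives
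$$\sigma^2(L_p)\le\frac{\sigma^2(\Gamma)}{p^2}+c^2p^d\sigma^2(A_{p-1})=\frac{\sigma^2(\Gamma)}{p^2}+\frac{p+2}{2(p+1)}R^2.$$
This proves (2.5). ∎

**Proof of Theorem 1.2.** Consider the mean square error of dithered rounding,
$$\psi(x):=\mathbf E|\tau(x+\mathbf W)-\mathbf W|^2=2\sigma^2(L)-2\sum_{k\in L^*}|\hat\tau(k)|^2e^{2\pi i\langle k,x\rangle}. \tag{2.6}$$
The series converges absolutely by Parseval's identity, so $\psi$ is continuous. This function is also implicit in [9]. The vector $\xi=\tau(x+\mathbf W)-\mathbf W$ is congruent to $x$ modulo $L$, so $f\le\psi$. Taking expectations in (2.6) at $x=G^T\mathbf X/\Delta$ proves Remark 1.

Moreover $\mathbf E\xi=0$. In other words the rounding is unbiased, as in the dual quantization of Pagès and Wilbertz [11]. Hence for all $x$ and $y$,
$$f(y)\le\mathbf E|\xi+y-x|^2=\psi(x)+|y-x|^2 .$$
We apply Lemma 2.4 to the restrictions of $f$ and $\psi$ to $S$, and then Lemma 2.2 with $Q=I$. This gives
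$$\mathcal D+\frac2{d+1}\mathcal M\le\int_{\mathbb T_S}\psi=\mathbf E|\mathbf W'-\mathbf W|^2\le2\sigma^2(L).$$
For $L=\mathbb Z^N$ and $G=[1,\dots,1]$ we have $\mathcal D=\mathcal M=\sigma^2(L)=N/12$, so equality holds.

Finally let $\kappa>2/d$. In Lemma 2.5 take $R$ smaller than the packing radius of $\Gamma$, and let $\theta=\operatorname{Prob}(\rho<R)>0$. The right sides in (2.4) are $R^2\big(1-\frac{2\theta}{d+2}\big)$ and $R^2\frac{d\theta}{d+2}$. Thus
$$\mathcal D+\kappa\mathcal M\ge R^2\Big(1+\theta\,\frac{\kappa d-2}{d+2}\Big).$$
By (2.5) this exceeds $2\sigma^2(L_p)$ for large $p$. ∎

**Proof of Theorem 1.3.** Since $\mathcal M\le\mathcal D$, inequality (1.4) gives $M_d\le\frac{2(d+1)}{d+3}=2-\frac4{d+3}$. The case of equality in Theorem 1.2 then gives $M_1=1$.

For $d=2$ take $L=A_{3n-1}$. Split the $3n$ coordinates into three blocks of length $n$, and let $U$ consist of the vectors with zero sum that are constant on each block. Then $L\cap U$ is a copy of $\sqrt nA_2$. The inequalities $|x_i-x_j|\le1$ show that its Voronoi cell is $V\cap U$. Hence $\mathcal M=n\sigma^2(A_2)=5n/18$, and by (2.1)
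$$\frac{\mathcal M}{\sigma^2(L)}=\frac{10n^2}{(3n-1)(3n+2)}\longrightarrow\frac{10}9 .$$

For large $d$ we use a theorem of Rogers [12], in the form stated in [10, Theorem 2.3]. Let $\eta=\frac d4\log\frac{27}{16}-3\log d$, and let $B\subset\mathbb R^d$ be a Borel set of volume $v\le\eta$. Then the density of the complement of $\Gamma+B$, averaged over lattices $\Gamma$ of covolume one with the Haar–Siegel measure, is $e^{-v}+O(e^{-\eta})$, with an absolute implied constant.

Take for $B$ the ball about the origin of volume $\log d$, and let $R$ be its radius. For large $d$ we obtain a lattice $\Gamma$ of covolume one with $\operatorname{Prob}(\rho\ge R)\le2/d$. Comparing volumes gives $\operatorname{Prob}(\rho<tR)\le\min(1,t^d\log d)$. Splitting the integral below at $t=(\log d)^{-1/d}$, we get
$$\mathbf E\Big(\Big(1-\frac{\rho^2}{R^2}\Big)\mathbf 1_{\{\rho<R\}}\Big)=\int_0^12t\operatorname{Prob}(\rho<tR)\,dt\le\frac2d+\frac{2\log\log d}d .$$
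Therefore $\mathbf E(\rho^2\mathbf 1_{\{\rho<R\}})\ge R^2\big(1-\frac{2\log\log d+4}d\big)$. Lemma 2.5 with $p\to\infty$ completes the proof. ∎

We turn to Theorem 1.4. The first step shows that different relations contribute additively to the noise power.

**Lemma 2.6.** *The Fourier series of $f$ converges absolutely. Consequently, for every lattice subspace $S$,*
$$D(S)-\sigma^2(L)=\sum_{H\supset S}\big(D(H)-\sigma^2(L)\big), \tag{2.7}$$
*where $H$ runs over lattice hyperplanes and the sum converges absolutely.*

**Proof.** Let $\mathcal A$ be the algebra of Fourier transforms of integrable functions on $\mathbb R^N$. It contains $C_c^\infty$, and its norm is invariant under dilations. We show by induction on $N$, the case $N=0$ being trivial, that a minimum $g$ of finitely many affine functions belongs locally to $\mathcal A$. After a translation and subtraction of a constant, it suffices to treat a minimum of linear functions near the origin.

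Near a point $x_0\ne0$, only the linear functions that are minimal at $x_0$ matter. Subtracting one of them leaves a minimum of linear functions vanishing at $x_0$, which depends on only $N-1$ variables. By induction, $g$ belongs locally to $\mathcal A$ away from the origin. Choose $\zeta\in C_c^\infty(\mathbb R^N\setminus\{0\})$ with $\sum_{j\ge0}\zeta(2^jx)=1$ for small $x\ne0$. By homogeneity,
$$g(x)=\sum_{j\ge0}2^{-j}(\zeta g)(2^jx)$$
near the origin, and this series converges in $\mathcal A$. The induction is complete.

So $f$ is periodic and belongs locally to $\mathcal A$, whence $\sum_{k\in L^*}|\hat f(k)|<\infty$. Integrating term by term gives $D(S)=\sum_{k\in L^*\cap S^\perp}\hat f(k)$, where $\hat f(0)=\sigma^2(L)$. Grouping the nonzero $k$ according to $H=k^\perp$ yields (2.7). ∎

**Lemma 2.7.** *If $L$ has no orthogonal basis, then it has a sublattice $\Gamma$ of rank two whose Voronoi cell is a hexagon contained in $V$.*

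**Proof.** Call $v\in L$ *relevant* if the inequality $2\langle x,v\rangle\le|v|^2$ defines a facet of $V$. It is classical that the relevant vectors generate $L$, and that $v/2$ lies in the relative interior of the facet of $v$. Hence
$$|\langle u,v\rangle|<|u|^2\quad\text{for relevant }u\ne\pm v. \tag{2.8}$$
If all such pairs were orthogonal, $L$ would have an orthogonal basis. So there are distinct relevant vectors $u,v$ with $\langle u,v\rangle>0$. By (2.8), the triangle $0,u,v$ is acute for every such pair. Choose a pair for which its circumradius is least.

The circumcenter is $c=\alpha u+\beta v$ with $\alpha,\beta>0$. The equations $2\langle c,u\rangle=|u|^2$ and $2\langle c,v\rangle=|v|^2$ show that $\alpha,\beta<1/2$. We claim that $c\in V$. Otherwise some relevant $w$, necessarily different from $\pm u,\pm v$, satisfies
$$2\alpha\langle u,w\rangle+2\beta\langle v,w\rangle>|w|^2 .$$
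By (2.8) this forces $\langle u,w\rangle>0$, so $u,w$ is a competing pair. The acute triangle $0,u,w$ lies in the ball with center $c$ and radius $|c|$, and $w$ is in the interior of this ball. The unique smallest ball containing an acute triangle is centered at its circumcenter and has all three vertices on its boundary. So the new triangle has circumradius less than $|c|$, a contradiction.

The six points $\pm c$, $\pm(c-u)$, $\pm(c-v)$ have the same length and are congruent to $\pm c$ modulo $L$. Hence they all lie in $V$. Since $0,u,v$ is acute, they are the vertices of the Voronoi cell of $\Gamma=\mathbb Zu+\mathbb Zv$. ∎

The Fourier coefficients of $f$ for planar lattices were computed explicitly by Looper and Silverman [8, Section 5], in the study of heights on abelian surfaces. We need only their general form, which we derive for completeness.

**Lemma 2.8.** *Let $L$ be a planar lattice whose Voronoi cell is a hexagon. Then $D(\lambda)-\sigma^2(L)$ is positive for infinitely many lattice lines $\lambda$, and negative for infinitely many.*

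**Proof.** The vertices of the Voronoi tiling form two distinct classes $\pm c+L$. Let $e_1,e_2,e_3$ be the directions of the edges, and let $\partial_1,\partial_2,\partial_3$ be the corresponding derivatives. Near an interior point of an edge, $f$ is a quadratic polynomial plus a nonzero multiple of the distance to that edge. So the distribution $\partial_1\partial_2\partial_3f$ is supported on the vertices.

Near $c$, the function $f$ is a quadratic polynomial plus a function homogeneous of degree one in $x-c$. Thus $\partial_1\partial_2\partial_3f$ is homogeneous of degree $-2$ there, and so it is a point mass. Since $f$ is even, the mass at $-c$ is the opposite one. With $h(k)=\prod_i\langle k,e_i\rangle$ we obtain
$$h(k)\hat f(k)=\gamma\sin2\pi\langle k,c\rangle\qquad(k\in L^*)$$
for some real $\gamma$. If $\gamma$ were zero, $\partial_2\partial_3f$ would be invariant under translation along $e_1$. But it is singular on each edge parallel to $e_1$, and the prolongation of such an edge enters the interior of a cell, where $f$ is smooth. So $\gamma\neq0$.

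For primitive $k$ with $h(k)\ne0$, it follows that
$$D(k^\perp)-\sigma^2(L)=\sum_{j\ne0}\hat f(jk)=\frac{2\gamma\,s(\langle k,c\rangle)}{h(k)},\qquad s(t):=\sum_{j\ge1}\frac{\sin2\pi jt}{j^3}. \tag{2.9}$$
On $[0,1]$ we have $s(t)=\frac{\pi^3}3t(1-t)(1-2t)$, so $s$ vanishes only on $\frac12\mathbb Z$.

Since $2c\notin L$, there is a basis $k_0,k_1$ of $L^*$ with $s(\langle k_0,c\rangle)\ne0$. Adding a multiple of $k_0$ to $k_1$, we may assume that $h(k_1)\ne0$. Let $n\to\infty$ through integers for which $n\langle k_1,c\rangle\to0$ modulo 1. For the primitive vectors $k=k_0\pm nk_1$, the numerator in (2.9) tends to the same nonzero limit, while $h(k)\sim\pm n^3h(k_1)$. Both signs therefore occur infinitely often. ∎

**Proof of Theorem 1.4.** Suppose that $L$ has an orthogonal basis $b_1,\dots,b_N$. Then $f(\sum t_ib_i)=\sum|b_i|^2\operatorname{dist}(t_i,\mathbb Z)^2$. On $\mathbb T_S$ each $t_i$ is either zero or uniform modulo 1. Hence $\mathcal D\le\frac1{12}\sum|b_i|^2=\sigma^2(L)$.

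Suppose now that $L$ has no orthogonal basis. Let $\Gamma$ be as in Lemma 2.7, and let $\Pi$ be its span. Then $f=\operatorname{dist}(\cdot,\Gamma)^2$ on $\Pi$, and in particular $L\cap\Pi=\Gamma$. By Lemma 2.8, $D(\lambda)-D(\Pi)$ takes each sign for infinitely many lattice lines $\lambda\subset\Pi$. On the other hand, (2.7) gives
$$D(\lambda)-D(\Pi)=\sum_{H:\ H\cap\Pi=\lambda}\big(D(H)-\sigma^2(L)\big).$$
Different lines $\lambda$ involve disjoint sets of hyperplanes. So $D(H)-\sigma^2(L)$ takes each sign for infinitely many $H$. Since $d\le N-1$, each $H$ arises from a Parseval frame in $\mathbb R^d$, by the remarks after Lemma 2.1. ∎

**Example.** Let $G$ be the harmonic frame considered in [3], with $2\le d<N$ and $d'=\lfloor d/2\rfloor$. Up to scaling, its $j$-th column has the entries $\cos(2\pi lj/N)$ and $\sin(2\pi lj/N)$ for $1\le l\le d'$, together with a constant entry if $d$ is odd. Let $L\subset\mathbb Q^N$ be any white lattice, for instance $D_N$ or $D_N^*$.

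As in [3], a relation $k=(k_0,\dots,k_{N-1})$ gives a rational polynomial $\sum k_jz^j$ vanishing at $e^{2\pi il/N}$ for $1\le l\le d'$. By Galois conjugation it vanishes there whenever $\gcd(l,N)\le d'$. If $\nu(N)$ denotes the number of divisors of $N$, we conclude that
$$N-m\le\#\{1\le l\le N:\gcd(l,N)>d'\}\le\frac{2N\nu(N)}d .$$
Theorem 1.1 now gives
$$\left|\frac{\mathcal D(L,G)}{\sigma^2(L)}-1\right|\le\frac{2\nu(N)}d ,$$
and the right side can be replaced by $1/N$ when $N$ is prime. For even $d$ the limit law of $\mathbf Z_\Delta$ is always singular, because the columns of $G$ sum to zero. Nevertheless, if $N\to\infty$ with $d\ge N^\varepsilon$ for a fixed $\varepsilon>0$, the WNH predicts the noise power with vanishing relative error, uniformly over all white lattices in $\mathbb Q^N$.

## References

[1] E. Agrell, B. Allen, On the best lattice quantizers, *IEEE Trans. Inform. Theory* 69 (2023); arXiv:2202.09605.

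[2] W.R. Bennett, Spectra of quantized signals, *Bell Syst. Tech. J.* 27 (1948), 446–472.

[3] S. Borodachov, Y. Wang, Lattice quantization error for redundant representations, *Appl. Comput. Harmon. Anal.* 27 (2009), 334–341.

[4] J.H. Conway, N.J.A. Sloane, *Sphere packings, lattices and groups*, Springer-Verlag, New York, 1988.

[5] R.M. Gray, T.G. Stockham, Dithered quantizers, *IEEE Trans. Inform. Theory* 39 (1993), 805–812.

[6] D. Jimenez, L. Wang, Y. Wang, White noise hypothesis for uniform quantization errors, *SIAM J. Math. Anal.* 38 (2007), 2042–2056.

[7] A. Kiraç, P.P. Vaidyanathan, Results on lattice vector quantization with dithering, *IEEE Trans. Circuits Syst. II* 43 (1996), 811–826.

[8] N.R. Looper, J.H. Silverman, A Lehmer-type height lower bound for abelian surfaces over function fields, arXiv:2108.09577.

[9] A. Magazinov, A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second moment of a lattice Voronoi cell, arXiv:1707.03809.

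[10] O. Ordentlich, O. Regev, B. Weiss, New bounds on the density of lattice coverings, *J. Amer. Math. Soc.* 35 (2022); arXiv:2006.00340.

[11] G. Pagès, B. Wilbertz, Intrinsic stationarity for vector quantization: foundation of dual quantization, *SIAM J. Numer. Anal.* 50 (2012); arXiv:1010.4642.

[12] C.A. Rogers, Lattice coverings of space: the Minkowski–Hlawka theorem, *Proc. London Math. Soc.* (3) 8 (1958), 447–465.

[13] H. Viswanathan, R. Zamir, On the whiteness of high-resolution quantization errors, *IEEE Trans. Inform. Theory* 47 (2001), 2029–2038.

[14] Y. Wang, Z. Xu, The performance of PCM quantization under tight frame representations, arXiv:1103.3846.

[15] R. Zamir, M. Feder, On lattice quantization noise, *IEEE Trans. Inform. Theory* 42 (1996), 1152–1159.

[16] H. Zhou, Z. Xu, The lower bound of the PCM quantization error in high dimension, arXiv:1403.4311.
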